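# Optimal recovery of an arbitrary transformation between the slopes in scalar-on-function regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the slopes of two scalar-on-function regression models on $[0,1]^d$ satisfy $\beta_1=g\circ\beta_2$, where $g$, $\beta_2$ and both covariance operators are unknown. We determine the minimax exponent for estimating $g$ and its derivatives. The result covers every Hölder smoothness $r>1$ of $g$, every smoothness $s>0$ of $\beta_2$, every polynomial degree of ill-posedness and every $d$. The slope need not be monotone or differentiable. The exponent is the smallest of three explicit numbers, and their comparison shows exactly when it is the same as for a known $\beta_2$. For curves, the upper and lower bounds always agree up to constants. In higher dimensions they do so in two regimes, and agree up to logarithms in the third.

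## 1. Introduction

### 1.1 Background, Problem of Interest and Literature Review

Many studies record a curve or an image for each subject and relate it to a scalar outcome through a slope function. Inference on a single slope is well understood. Optimal rates are known for estimating it (Hall and Horowitz, 2007; Cardot and Johannes, 2010), for estimating its linear functionals (Johannes and Schenk, 2009), and for testing that it vanishes (Hilgert, Mas and Verzelen, 2013). For two groups, one can test whether the slopes are equal (Horváth, Kokoszka and Reimherr, 2009) or close (Dette and Tang, 2022).

Guha Niyogi and Dhar (2024) proposed a richer comparison, motivated by diffusion tensor imaging at successive clinical visits. They write $\beta_1=g\circ\beta_2$, estimate $g''$ by a local polynomial regression of one estimated slope on the other, and use it to detect non-linearity. Their error bounds are expressed through the number of points at which the estimated slopes are evaluated. Since the analyst chooses that number freely, the basic question remains open: how accurately do $n$ subjects determine $g$?

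The closest results concern functions that are observed directly. Juditsky, Lepski and Tsybakov (2009) estimate a composite function in white noise, but not its outer factor. Mammen, Rothe and Schienle (2012) and Wu et al. (2026) give upper bounds for regression on an estimated covariate. Kennedy et al. (2024) find the minimax rate for heterogeneous causal effects, which mixes regression with quadratic functional estimation, and one of our regimes is of that kind. Here both the argument and the value of $g$ solve ill-posed inverse problems with unknown operators, and none of these results applies.

### 1.2 Contributions

Let $g$ and $\beta_2$ have Hölder smoothness $r>1$ and $s>0$. Let $a>d/2$ be the degree of ill-posedness, which corresponds to covariance eigenvalues of order $j^{-2a/d}$. Put $\bar s=\min(s,1)$, $p=r\bar s$, and

$$
\theta_1=\frac{p}{2p+2a+1},\qquad
\theta_2=\Big(1+\frac{4a+d}{4s}+\frac1{2\max(p,2s)}\Big)^{-1},\qquad
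\theta_3=\frac{rs}{2s+2a+d}. \tag{1}
$$

Our first contribution is that the minimax rate for $g^{(\nu)}(v)$ is

$$
n^{-\theta(1-\nu/r)},\qquad \theta=\min(\theta_1,\theta_2,\theta_3).
$$

This holds up to constants if $\theta<\theta_3$, as is always the case for $d=1$, and up to logarithms otherwise. Each exponent has its own cause.

- The limit $\theta_1$ applies even when $\beta_2$ is known. For a given $a$, it does not involve $d$.
- The limit $\theta_2$ arises because the curvature of $g$ turns undetectable oscillations of $\beta_2$ into a shift of $\beta_1$, which imitates a change in $g$.
- The limit $\theta_3$ arises because the level sets of $\beta_2$ cannot be located exactly.

Our second contribution is an estimator attaining these rates. It consists of ridge regressions, convolutions and small linear programs. It needs no eigenvalue gaps, no common eigenfunctions and no regularity of the level sets.

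### 1.3 Challenges

The first challenge is that the target is often more accurate than its ingredients. If $r>s$, then $\theta$ exceeds the usual exponent $s/(2s+2a+d)$ for the slope itself. We therefore use a preliminary slope estimate only to place weights near level sets and as the centre of a second-order expansion.

The second challenge is the lower bound $\theta_2$. Smooth covariates hide a rapid oscillation of $\beta_2$, but its square enters $\beta_1$ and can be visible. We construct a random field that is hidden together with the fluctuations of its square.

The third challenge is the lower bound $\theta_3$. A level set is displaced continuously, so neighbouring displacements are dependent and the likelihood does not factorize. A percolation argument restores the factorization.

### 1.4 Organization of the article

Section 2 states the problem and Section 3 constructs the estimator. Section 4 contains the conditions and theorems. Examples and a discussion follow in Sections 5 and 6. The proofs are in the Appendix.

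### 1.5 Notation

Let $\mathcal T=[0,1]^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm, and $\|\cdot\|_b$ for the norm of the Sobolev space $H^b(\mathbb R^d)$. Functions on $\mathcal T$ are extended by zero. The set $\mathcal D$ consists of the smooth functions with compact support in $(0,1)^d$.

The largest integer strictly below $b$ is $\lfloor b\rfloor$. The Hölder-$b$ norm is the maximum of the sup norms of the derivatives up to order $\lfloor b\rfloor$ and the $(b-\lfloor b\rfloor)$-Hölder constants of the highest ones. We put $\ell=\lfloor r\rfloor$ and fix an integer $m>\max(a,r)$.

For a random variable, $[Z]_q=(\mathbb E|Z|^q)^{1/q}$. The index $\lambda$ runs over $1,2,4,\dots$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(r,s,a,d,L)$ unless indicated, and $n$ is sufficiently large.

## 2. Formulation of the problem

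### 2.1 Description of the model

We observe two independent samples. For $k=1,2$, the $k$-th consists of $n$ independent copies of $(X_k,Y_k)$, where

$$
Y_k=\alpha_k+\langle X_k-\mathbb EX_k,\beta_k\rangle+\epsilon_k,\qquad \beta_1=g\circ\beta_2 .
$$

The covariate $X_k$ takes values in $L_2(\mathcal T)$ and has covariance operator $\Gamma_k$. All parameters and distributions are unknown.

### 2.2 Statement of the problem

The function $g$ is identified only on the range of $\beta_2$. We take this range to contain $[-2,2]$ and estimate $g$ on $[-1,1]$. For an integer $0\le\nu<r$ and $v\in[-1,1]$, we seek the order of

$$
\mathcal R_n(\nu,v)=\inf_{\widehat g}\ \sup_{\mathcal P}\ \mathbb E|\widehat g-g^{(\nu)}(v)|,
$$

where $\mathcal P$ is the class of models satisfying the conditions of Section 4.

## 3. Development of methodology

The estimator uses two bandwidths $h,\tau$ and two powers of two $J_0,J$. They are chosen in Section 3.4.

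### 3.1 Estimation of $\beta$

Let $N=\lfloor n/6\rfloor$. From a block of $2N$ observations in one group, form

$$
\tilde X_i=(X_{2i}-X_{2i-1})/\sqrt2,\qquad \tilde Y_i=(Y_{2i}-Y_{2i-1})/\sqrt2 .
$$

Define the heavily undersmoothed ridge estimator

$$
\widehat\beta=(\widehat\Gamma+N^{-1}I)^{-1}\frac1N\sum_{i=1}^N\tilde Y_i\tilde X_i,\qquad
\widehat\Gamma=\frac1N\sum_{i=1}^N\tilde X_i\otimes\tilde X_i .
$$

One block of the first group gives $\widehat\beta_1$. Three disjoint blocks of the second give $\widehat\beta_{2,0},\widehat\beta_{2,1},\widehat\beta_{2,2}$.

Choose $\eta\in(0,1/6)$ so that every admissible $\beta_2$ varies by at most $1/8$ over distance $3\sqrt d\,\eta$. Put $\mathcal T_j=[j\eta,1-j\eta]^d$. Let $K$ be a smooth even kernel supported in the ball of radius $\eta/2$, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. For $\Lambda\ge1$, let $K_\Lambda$ denote convolution with $\Lambda^dK(\Lambda\,\cdot)$, and put $K_{1/2}=0$. The pilot estimator is $\tilde\beta=K_{J_0}\widehat\beta_{2,0}$.

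### 3.2 Weights near a level set

Let $t^-$ and $t^+$ minimize and maximize $\tilde\beta$ on $\mathcal T_3$. In the subspace orthogonal to $t^+-t^-$, take a cubic lattice of mesh $\tau$. Let $z_1,\dots,z_M$ be its points of norm at most $\eta$, so that $M\asymp\tau^{1-d}$.

For $|u|\le3/2$, let $t_l$ be the first point of the segment from $t^-+z_l$ to $t^++z_l$ at which $\tilde\beta=u$. Define

$$
\phi_u(t)=\frac1M\sum_{l=1}^M(c_0\tau)^{-d}\varphi\Big(\frac{t-t_l}{c_0\tau}\Big),
$$

where $\varphi$ is a smooth density supported in the unit ball and $c_0\le1/2$ is a small constant. If this construction fails, the final estimator is set to zero.

### 3.3 Formulation of the estimator

For $\lambda\le J$, put

$$
\lambda^*=J(J/\lambda)^{1+1/(4a+2)},\qquad D_\lambda=K_\lambda-K_{\lambda/2},\qquad E_\lambda=2K_{\lambda^*}-K_\lambda-K_{\lambda/2}.
$$

We estimate $\beta_2^2$ by $\widehat Q=\sum_{\lambda\le J}(E_\lambda\widehat\beta_{2,1})(D_\lambda\widehat\beta_{2,2})$. For a polynomial $P$, we estimate $P(\beta_2)$ by

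$$
\mathcal MP=P(\tilde\beta)+P'(\tilde\beta)(\widehat\beta_{2,1}-\tilde\beta)+\tfrac12P''(\tilde\beta)\big(\widehat Q-2\tilde\beta\widehat\beta_{2,1}+\tilde\beta^2\big).
$$

Expanding about a pilot follows Birgé and Massart (1995). Truncating frequency pairs along a hyperbola follows Robins et al. (2008), and using independent factors follows Newey and Robins (2018).

Given $v$, let $\bar v$ be the nearest point of $h\mathbb Z\cap[-1,1]$. Let $\Pi$ be the set of polynomials of degree at most $\ell$ with $\max_j|P^{(j)}(\bar v)|\le L$. Define

$$
\widehat P\in\arg\min_{P\in\Pi}\ \max_{0\le i\le\ell}\big|\langle\phi_{\bar v+ih},\widehat\beta_1-\mathcal MP\rangle\big|,\qquad \widehat g_\nu(v)=\widehat P^{(\nu)}(v). \tag{2}
$$

Since $\mathcal M$ is linear in $P$, this is a linear program.

### 3.4 Selection of the bandwidths

Put

$$
\rho_n=\max\{n^{-\theta_1},\,n^{-\theta_2},\,(\log n/n)^{\theta_3}\}.
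$$

Set $\rho=C_*\rho_n$, $h=\rho^{1/r}$, $\tau=h^{1/\bar s}$ and $\delta=\min(h,\rho^{1/3})$. Let $J$ and $J_0$ be the smallest powers of two with

$$
J\ge\rho^{-1/(2s)},\qquad J_0\ge(C_0/\delta)^{1/s}.
$$

The constant $C_0$, and then $C_*\ge1$, are taken sufficiently large. These definitions and (1) give

$$
n^{-1/2}\tau^{-a-1/2}\le\rho,\qquad
n^{-1}J^{2a+d/2}\min(J,1/\tau)^{1/2}\lesssim\rho,\qquad
J_0\lesssim\max(J,1/\tau). \tag{3}
$$

## 4. Main results

Fix $d\ge1$, $a>d/2$, $s>0$, $r>1$ and $L$. The class $\mathcal P$ is defined by the following conditions, for $k=1,2$.

The covariates satisfy:

**(C1)** $\operatorname{tr}\Gamma_k\le L$, and $\mathbb E\langle X_k-\mathbb EX_k,u\rangle^4\le L\langle\Gamma_ku,u\rangle^2$ for all $u\in L_2(\mathcal T)$.

**(C2)** $\langle u,f\rangle^2\le L\|f\|_a^2\langle\Gamma_ku,u\rangle$ for all $u\in L_2(\mathcal T)$ and $f\in\mathcal D$.

*Remark.* Condition (C2) says that the ill-posedness is at most $a$. It holds for Brownian motion with $a=1$, and for a Fourier expansion on $[0,1]$ with eigenvalues of order $j^{-2a}$. In every dimension it holds for the Matérn field with $\langle\Gamma u,u\rangle=\|u\|_{-a}^2$.

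The slope, the transformation and the errors satisfy:

**(S1)** $\beta_2$ has Hölder-$s$ norm at most $L$, and its range contains $[-2,2]$.

**(G1)** $g$ has Hölder-$r$ norm at most $L$ on the range of $\beta_2$.

**(E1)** $\epsilon_k$ is independent of $X_k$, and $\mathbb Ee^{x\epsilon_k}\le e^{Lx^2}$ for all real $x$.

*Remark.* Condition (S1) allows flat stretches, critical points and fractal level sets.

### 4.1 Asymptotic properties of $\widehat g_\nu$

The first lemma is the only place where the upper bound uses the covariates.

**Lemma 4.1.** *With probability at least $1-e^{-cn}$, the covariates are such that the following holds conditionally on them. The error $e$ of each of the four ridge estimators satisfies*

$$
[\langle e,f\rangle]_q\le C\sqrt{q/n}\,\|f\|_a\qquad(f\in\mathcal D,\ q\ge2). \tag{4}
$$

For the next lemma, write $|f|_\Lambda=\max_{|\alpha|\le m}\Lambda^{-|\alpha|}\sup_{\mathcal T_1}|\partial^\alpha f|$.

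**Lemma 4.2.** *There is an event $\mathcal E$ of probability $1-O(n^{-2})$, determined by the covariates and the pilot block, on which the conclusion of Lemma 4.1 holds and*

$$
|\tilde\beta-K_{J_0}\beta_2|_{J_0}\le J_0^{-s},\qquad \sup_{\mathcal T_1}|\tilde\beta-\beta_2|\le\delta/8 .
$$

*On $\mathcal E$, every $\phi_u$ is a well-defined density with the following properties.*

1. *Its support lies in $\mathcal T_1$ and has volume $O(\tau)$, and $|\beta_2-u|\le h/4$ there.*
2. *$|\phi_u|_{1/\tau}\lesssim1/\tau$.*
3. *It gives mass $O(R^{d-1})$ to every ball of radius $R$.*

**Lemma 4.3.** *Condition on the covariates and the pilot block, with $\mathcal E$ holding. For $|u|\le3/2$, $q\ge2$ and every polynomial $P$ of degree at most $\ell$ with coefficients $O(1)$,*

$$
[\langle\phi_u,\mathcal MP-P(\beta_2)\rangle]_q+[\langle\phi_u,\widehat\beta_1-\beta_1\rangle]_q\lesssim q\rho .
$$

**Theorem 4.4.** *Uniformly over $\mathcal P$, for each integer $0\le\nu<r$,*

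$$
\sup_{|v|\le1}\mathbb E|\widehat g_\nu(v)-g^{(\nu)}(v)|\lesssim\rho_n^{1-\nu/r},\qquad
\mathbb E\sup_{|v|\le1}|\widehat g_\nu(v)-g^{(\nu)}(v)|\lesssim\rho_n^{1-\nu/r}\log n .
$$

### 4.2 Optimality of $\widehat g_\nu$

**Theorem 4.5.** *Let $L\ge L_0(r,s,a,d)$. For each integer $0\le\nu<r$ and $|v|\le1$,*

$$
\mathcal R_n(\nu,v)\gtrsim\max\{n^{-\theta_1},\,n^{-\theta_2},\,n^{-\theta_3}(\log n)^{-3r}\}^{1-\nu/r}.
$$

*The bound already holds with zero intercepts, standard normal errors, and any known centred Gaussian covariate laws satisfying (C1), (C2) and $\langle\Gamma_ku,u\rangle\le L\|u\|_{-a}^2$.*

*Remark.* The Matérn field is such a law. Thus, in the regimes where the bounds match, unknown covariance operators cost only a constant factor.

**Corollary 4.6.** *Let $L\ge L_0$. The pointwise and sup-norm minimax risks for $g^{(\nu)}$ are $n^{-\theta(1-\nu/r)}$ up to powers of $\log n$. If $\theta<\theta_3$, then $\mathcal R_n(\nu,v)\asymp n^{-\theta(1-\nu/r)}$. This is always so for $d=1$, where*

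$$
\theta=\begin{cases}\dfrac{p}{2p+2a+1}&\text{if }\ \dfrac1s\le\dfrac2p+\dfrac4{4a+1},\\[3mm]
\Big(1+\dfrac{4a+1}{4s}+\dfrac1{2p}\Big)^{-1}&\text{otherwise.}\end{cases}
$$

*For $d=1$ and $r>2$, the minimax risk for $T=\sup_{|v|\le1}|g''(v)|$ is $n^{-\theta(1-2/r)}$ up to a factor $O(\log n)$.*

*Remark.* The quantity $T$ is the interior version of the target of Guha Niyogi and Dhar (2024). Refining the grid on which the estimated slopes are evaluated cannot improve on this rate uniformly over $\mathcal P$.

## 5. Examples

The table shows that each of the three exponents can decide the rate. The smallest is in bold, and the last column gives the usual exponent for the slope.

| $d$ | $a$ | $s$ | $r$ | $\theta_1$ | $\theta_2$ | $\theta_3$ | $s/(2s+2a+d)$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 4 | **4/11** | 8/19 | 4/5 | 1/5 |
| 1 | 3 | 1 | 4 | 4/15 | **8/35** | 4/9 | 1/9 |
| 3 | 2 | 2 | 4 | **4/13** | 2/5 | 8/11 | 2/11 |
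| 3 | 2 | 1 | 3/2 | 3/16 | 1/4 | **1/6** | 1/9 |

The first row covers Brownian covariates and a Lipschitz slope. There the optimal rate for $g''$ is $n^{-2/11}$. In the second row the covariates are smoother, and not knowing $\beta_2$ costs a power of $n$.

## 6. Discussion

We have determined the exponent at which two samples identify a smooth transformation between their slopes. The upper bound uses the regression model only through (4), so it extends to other pairs of inverse problems that supply independent estimators with this property.

Three questions are left open. A logarithmic gap remains when $\theta=\theta_3$, and also for the sup norm. The bandwidths depend on $(r,s,a,L)$, and we have not studied adaptation. Finally, transformations with $r\le1$ are not covered, because the third lower bound uses $r>1$.

## Appendix: Technical details

In the proofs of Lemmas 4.2 and 4.3 and Theorem 4.4, write $\beta=\beta_2$ and $e_j=\widehat\beta_{2,j}-\beta$. Taylor's formula and the moment conditions on $K$ give

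$$
\sup_{\mathcal T_1}|K_\Lambda\beta-\beta|\lesssim\Lambda^{-s},\qquad |K_\Lambda\beta|_\Lambda\lesssim1,\qquad |D_\lambda\beta|_\lambda\lesssim\lambda^{-s}. \tag{5}
$$

Leibniz's rule gives $|fF|_\Lambda\lesssim|f|_\Lambda|F|_\Lambda$. By Plancherel's identity, for $\Lambda\ge1$,

$$
\|F\|_a\lesssim\Lambda^a\sum_{|\alpha|\le m}\Lambda^{-|\alpha|}\|\partial^\alpha F\|. \tag{6}
$$

### Proof of Lemma 4.1

Fix a block, with slope $\beta$ and covariance $\Gamma$, and put $A=\widehat\Gamma+N^{-1}I$. We first show that $A\succeq c\Gamma$, using the small-ball method of Mendelson (2015).

Let $U=\{u:\langle\Gamma u,u\rangle=1,\ \|u\|^2\le c_1N\}$. By (C1) and the Paley–Zygmund inequality, $\mathbb E\min(|\langle\tilde X,u\rangle|,1)\ge c_2$ on $U$, where $c_2$ does not depend on $c_1$. By symmetrization and contraction, the expected supremum over $U$ of the deviation of the corresponding sample mean is at most

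$$
4\sqrt{c_1N}\,\sqrt{\operatorname{tr}\Gamma/N}\le c_2/4
$$

for small $c_1$. By the bounded differences inequality, with probability $1-e^{-cN}$ all these sample means exceed $c_2/2$. Then $\langle\widehat\Gamma u,u\rangle\ge c_2^2/4$ on $U$. If $\langle\Gamma u,u\rangle=1$ and $u\notin U$, then $\|u\|^2/N>c_1$. Hence $A\succeq c\Gamma$.

Now put $u=A^{-1}f$. Condition (C2) gives $\langle Au,u\rangle^2=\langle u,f\rangle^2\lesssim\|f\|_a^2\langle Au,u\rangle$. Therefore

$$
\langle\widehat\Gamma u,u\rangle+\|u\|^2/N\lesssim\|f\|_a^2 .
$$

With $\tilde\epsilon_i$ the differenced errors,

$$
\langle e,f\rangle=-N^{-1}\langle\beta,u\rangle+N^{-1}\sum_i\tilde\epsilon_i\langle\tilde X_i,u\rangle .
$$

The first term is $O(N^{-1/2}\|f\|_a)$, since $\|\beta\|\le L$. The second is conditionally sub-Gaussian with variance proxy $O(\|f\|_a^2/N)$. This proves (4). ∎

### Proof of Lemma 4.2

Condition on covariates as in Lemma 4.1. By (4), for $t\in\mathcal T_1$ and $|\alpha|\le m+1$,

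$$
[\partial^\alpha K_\Lambda e_j(t)]_q\lesssim\sqrt{q/n}\,\Lambda^{a+d/2+|\alpha|}. \tag{7}
$$

Put $\delta_n=(\log n/n)^{s/(2s+2a+d)}$. Then $h\ge C_*^{1/r}\delta_n$. Since $a>d/2$,

$$
\theta_2<\frac{4s}{4s+4a+d}<\frac{3s}{2s+2a+d},
$$

so $\rho^{1/3}/\delta_n\to\infty$. Given $C_0$, we can therefore make $J_0^s\delta_n$ as small as we wish by increasing $C_*$.

Let $\sigma=n^{-1/2}J_0^{a+d/2}$ and $|\alpha|\le m$. By (7), the process $J_0^{-|\alpha|}\partial^\alpha K_{J_0}e_0$ has sub-Gaussian norm $O(\sigma)$ at each point. Its increments have sub-Gaussian norm $O(\sigma\min(1,J_0|t-t'|))$. Dudley's chaining bound gives

$$
|K_{J_0}e_0|_{J_0}\le C\sigma\sqrt{\log n}\le J_0^{-s}
$$

with probability $1-O(n^{-2})$. This defines $\mathcal E$. The bound $\delta/8$ follows from (5) when $C_0$ is large.

By the choice of $\eta$, $\min_{\mathcal T_3}\beta\le-15/8$. Thus, on the ball of radius $\eta$ about $t^-$, we have $\tilde\beta\le-7/4+3\delta/8<-3/2$. Likewise $\tilde\beta>3/2$ on the ball about $t^+$. So every $t_l$ exists and lies in $\mathcal T_2$.

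The points $t_l$ project onto distinct lattice points, so the bumps in $\phi_u$ do not overlap. On each of them,

$$
|\beta-u|\le\delta/8+C(c_0\tau)^{\bar s}\le h/4
$$

for small $c_0$. Together with $M\asymp\tau^{1-d}$, this proves properties 1 and 2.

A ball of radius $R\ge\tau$ meets $O((R/\tau)^{d-1})$ bumps, each of mass $1/M$. For $R<\tau$, its mass is $O(R^d/\tau)$. This proves property 3. ∎

### Proof of Lemma 4.3

Write $\phi=\phi_u$. By (6) and Lemma 4.2, $\|\phi\|_a\lesssim\tau^{-a-1/2}$. The claim about $\widehat\beta_1$ then follows from (4) and (3).

On $\mathcal T_1$, Taylor's formula gives

$$
\mathcal MP-P(\beta)=\{P'(\tilde\beta)-\tilde\beta P''(\tilde\beta)\}e_1+\tfrac12P''(\tilde\beta)(\widehat Q-\beta^2)+O(\delta^3),
$$

and $\delta^3\le\rho$. It therefore suffices to bound $\langle f,e_1\rangle$ and $\langle f,\widehat Q-\beta^2\rangle$ for $f=\phi\,W(\tilde\beta)$, where $W$ is a polynomial of bounded degree and coefficients.

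*Step 1: a multiplier bound.* Put

$$
\Sigma=\tau^{-a}+\sum_{\lambda\le\max(J,2J_0)}\lambda^{a-s}.
$$

Suppose that a smooth, possibly random, function $F$ satisfies $[\partial^\alpha F(t)]_q\le\sigma\Lambda^{|\alpha|}$ on $\mathcal T_1$ for $|\alpha|\le m$. We claim that

$$
[\,\|fF\|_a]_q\lesssim\sigma\tau^{-1/2}(\Lambda^a+\Sigma). \tag{8}
$$

Telescope along $K_1\beta,K_2\beta,\dots,K_{J_0}\beta,\tilde\beta$ to write $W(\tilde\beta)=\sum_{\lambda\le2J_0}W_\lambda$. Since $x-y$ divides $W(x)-W(y)$, (5) and Lemma 4.2 give $|W_\lambda|_\lambda\lesssim\lambda^{-s}$.

Apply (6) at the scale $\max(\Lambda,\lambda,1/\tau)$. Leibniz's rule, Minkowski's inequality and properties 1 and 2 give

$$
[\,\|\phi W_\lambda F\|_a]_q\lesssim\sigma\tau^{-1/2}\lambda^{-s}(\Lambda^a+\lambda^a+\tau^{-a}).
$$

Summing over $\lambda$ proves (8).

*Step 2: the size of $\Sigma$.* We have

$$
\Sigma\lesssim\max(J,1/\tau)^a,\qquad (n\tau)^{-1/2}\,\Sigma\lesssim\rho. \tag{9}
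$$

The first bound follows from (3). If $J\le1/\tau$ or $a\le s$, then $\Sigma\lesssim\tau^{-a}+\log n\lesssim\tau^{-a}$, and the second bound also follows from (3). Otherwise $\Sigma\lesssim\tau^{-a}+J^{a-s}$. Using $J^{-2s}\le\rho$ and $\tau^{-1/2}\le J^{d/2}$, we get

$$
(n\tau)^{-1}J^{2a-2s}\le\rho\,n^{-1}J^{2a+d/2}\tau^{-1/2}\lesssim\rho^2 .
$$

This proves (9). Taking $F=1$ in (8) now gives $[\langle f,e_1\rangle]_q\lesssim\sqrt q\,\rho$.

*Step 3: the deterministic part of $\widehat Q$.* Telescoping gives

$$
\sum_{\lambda\le J}(2\beta-K_\lambda\beta-K_{\lambda/2}\beta)D_\lambda\beta=\beta^2-(\beta-K_J\beta)^2 .
$$

Hence, on $\mathcal T_1$,

$$
\Big|\sum_{\lambda\le J}E_\lambda\beta\,D_\lambda\beta-\beta^2\Big|\lesssim J^{-2s}+\sum_{\lambda\le J}(\lambda\lambda^*)^{-s}\lesssim J^{-2s}\le\rho .
$$

*Step 4: the linear terms.* The convolutions are self-adjoint. The rest of $\langle f,\widehat Q\rangle$ is thus $T_1+T_2+T_3$, where

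$$
T_1=\sum_{\lambda\le J}\langle e_1,E_\lambda(fD_\lambda\beta)\rangle,\quad
T_2=\sum_{\lambda\le J}\langle e_2,D_\lambda(fE_\lambda\beta)\rangle,\quad
T_3=\sum_{\lambda\le J}\langle e_1,E_\lambda(fD_\lambda e_2)\rangle .
$$

All the test functions here belong to $\mathcal D$. The operators $E_\lambda$ are uniformly bounded on $H^a$, so (5) and (8) give

$$
\sum_{\lambda\le J}\|E_\lambda(fD_\lambda\beta)\|_a\lesssim\tau^{-1/2}\Sigma .
$$

Also $\|D_\lambda(fE_\lambda\beta)\|_a\lesssim\lambda^a\|fE_\lambda\beta\|\lesssim\tau^{-1/2}\lambda^{a-s}$. By (4) and (9), $[T_1]_q+[T_2]_q\lesssim\sqrt q\,\rho$.

*Step 5: the bilinear term.* Apply (4) conditionally on $e_2$, and then use (7)–(9):

$$
[T_3]_q\lesssim\sqrt{\frac qn}\sum_{\lambda\le J}[\,\|E_\lambda(fD_\lambda e_2)\|_a]_q
\lesssim\frac qn\,J^{a+d/2}\tau^{-1/2}\max(J,1/\tau)^a. \tag{10}
$$

By (3), this is $O(q\rho)$ if $J\ge1/\tau$. It is $O(q\rho^2)$ if $J<1/\tau$ and $d=1$.

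Suppose that $J<1/\tau$ and $d\ge2$. Let $\mathsf k$ be the kernel of $\partial^\alpha K_\Lambda$. Property 3 gives $|\mathsf k|*\phi\lesssim\Lambda^{|\alpha|+1}$. By the Cauchy–Schwarz inequality,

$$
|\mathsf k*(\phi F)|^2\le(|\mathsf k|*\phi)\,\big(|\mathsf k|*(\phi F^2)\big).
$$

Integrating and using (6), we obtain $\|K_\Lambda(\phi F)\|_a^2\lesssim\Lambda^{2a+1}\int\phi F^2$. Insert this and (7) in the first inequality of (10):

$$
[T_3]_q\lesssim\frac qn\sum_{\lambda\le J}(\lambda^*)^{a+1/2}\lambda^{a+d/2}
=\frac qnJ^{2a+(d+1)/2}\sum_{\lambda\le J}(\lambda/J)^{d/2-3/4}.
$$

The last sum is bounded, so (3) gives $[T_3]_q\lesssim q\rho$. ∎

### Proof of Theorem 4.4

Condition as in Lemma 4.3. Fix $\bar v$, write $\phi_i=\phi_{\bar v+ih}$, and let $P_0\in\Pi$ be the Taylor polynomial of $g$ at $\bar v$. Put

$$
\Xi=\max_{0\le i\le\ell}\Big\{|\langle\phi_i,\widehat\beta_1-P_0(\beta)\rangle|+\sup_{P\in\Pi}|\langle\phi_i,\mathcal MP-P(\beta)\rangle|\Big\}.
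$$

On the support of $\phi_i$ we have $|\beta_1-P_0(\beta)|\lesssim h^r=\rho$. Lemma 4.3, applied to monomials, therefore gives $[\Xi]_q\lesssim q\rho$.

The criterion in (2) is at most $\Xi$ at $P_0$, and hence at $\widehat P$. It follows that $|\langle\phi_i,(\widehat P-P_0)(\beta)\rangle|\le2\Xi$.

By the intermediate value theorem, this inner product equals $(\widehat P-P_0)(u_i)$ for some $u_i$ within $h/4$ of $\bar v+ih$. These $\ell+1$ nodes are at least $h/2$ apart. Lagrange interpolation and Taylor's formula give

$$
\sup_{|v-\bar v|\le h}|\widehat P^{(\nu)}(v)-g^{(\nu)}(v)|\lesssim h^{-\nu}(\Xi+\rho).
$$

Off $\mathcal E$ the error is bounded, and contributes $O(n^{-2})$. Taking $q=2$ proves the first claim. There are $O(1/h)=O(n)$ points $\bar v$, so taking $q=\log n$ proves the second. ∎

### Two tools for the lower bounds

From now on, the covariates and errors are Gaussian as in Theorem 4.5. Given a scale $\Lambda$, use the coordinates

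$$
z=t_1-\tfrac12,\qquad x=\Lambda z,\qquad y=\Lambda(t_2,\dots,t_d).
$$

The next lemma is a one-sided, local counterpart of the white-noise equivalence of Meister (2011).

**Lemma A.1.** *Let $1\le\Lambda^{2a}\le n$ and $\kappa^2=C_1n\Lambda^{-2a-d}$, with $C_1$ large. Fix functions $\beta_1^0,\beta_2^0$. Consider two priors on admissible parameters of the form $\beta_k=\beta_k^0+\partial_x^mF_k$, where $F_k$ is smooth and vanishes for $|x|\ge\Lambda/4$. Define the signal*

$$
S=\kappa\,(F_1,\partial_x^mF_1,F_2,\partial_x^mF_2)\in L_2(\mathbb R\times[0,\Lambda]^{d-1})^4 .
$$

*Suppose that the two laws of $S$ plus standard white noise are within total variation distance $1/2$. If a functional is constant under each prior, with values $\Delta$ apart, then its minimax risk is at least $\Delta/8$.*

*Proof.* By Chevet's inequality, an operator with $n$ independent $N(0,V)$ rows has expected norm $O(\sqrt{n\|V\|_{\rm op}}+\sqrt{\operatorname{tr}V})$. For $V=\Gamma_k(n\Gamma_k+I)^{-1}$ this is $O(1)$. Hence, with probability at least $1/2$, for both groups and all $u$,

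$$
\sum_i\langle X_{k,i},u\rangle^2\lesssim n\|u\|_{-a}^2+\|u\|^2 .
$$

For $u=\partial_x^mF$, use the Fourier weight inequality

$$
(1+|\omega|^2)^{-a}\le\Lambda^{-2a}\{1+(\Lambda/|\omega_1|)^{2m}\}.
$$

After changing variables, we get $\sum_i\langle X_{k,i},u\rangle^2\le\kappa^2\iint(u^2+F^2)\,dx\,dy$.

On this event, the shift in the mean of the responses equals $RS$ for a linear contraction $R$ that depends only on the covariates. Applying $R$ to the white-noise observation and adding independent $N(0,I-RR^*)$ noise reproduces the responses, up to a known mean. Their two conditional laws are thus within distance $1/2$. The conditional average risk is then at least $\Delta/4$. ∎

The second tool is a base profile. Let $0<w\le1/4$ and $0<H\le w^{\bar s}$. Fix a smooth, odd, non-decreasing function $B_0$ that vanishes on $[-1/4,1/4]$ and has $B_0(1/2)=3$. Put

$$
B(z)=B_0(z)+\begin{cases}Hz/w,&s\ge1,\\ H\max\{-1,\min(z/w,1)\},&s<1.\end{cases}
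$$

The function $v+B$ has bounded Hölder-$s$ norm, and its range contains $[-2,2]$. Moreover,

$$
B(z)=Hz/w\ \text{ for }|z|\le w,\qquad |B(z)|\ge H\ \text{ for }|z|\ge w. \tag{11}
$$

In particular, $G(B(z)/H)=G(z/w)$ for every $G$ supported in $(-1,1)$.

We also fix a smooth function $\chi$ supported in $(-1,1)^{d-1}$ with $\sum_{l\in\mathbb Z^{d-1}}\chi^2(y-l)=1$. For $d=1$, take $\chi=1$.

### Proof of Theorem 4.5

We prove the three bounds separately, and redefine $\rho,h,J,M$ as needed. The constant $c\le1$ is small. The Hölder norms below are bounded independently of $L$ and $c$, which determines $L_0$.

**Part 1: the exponent $\theta_1$.** Take $\rho=n^{-\theta_1}$, $H=h=\rho^{1/r}$, $w=h^{1/\bar s}$, $\Lambda=1/w$ and $\beta_2=v+B$. Let $b$ be smooth and supported in $(-1,1)$, with $b^{(m+\nu)}(0)=1$. Compare

$$
g=0\qquad\text{with}\qquad g(u)=c\rho\,b^{(m)}((u-v)/h).
$$

By (11), the second hypothesis has $F_1=c\rho\,b(x)$ and $F_2=0$. Hence $\|S\|^2\lesssim c^2n\rho^2w^{2a+1}=c^2$. Lemma A.1 applies with $\Delta=c\rho h^{-\nu}$. Both hypotheses share the same $\beta_2$, so this bound also holds when $\beta_2$ is known.

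**Part 2: the exponent $\theta_2$.** Take $\rho=n^{-\theta_2}$, $H=h=\rho^{1/r}$, $A^2=c\rho$, and

$$
\Lambda=J=\lceil\rho^{-1/(2s)}\rceil,\qquad w=\max(h^{1/\bar s},M_0/J),\qquad M=Jw,
$$

where $M_0$ is a large constant. Then $J^{2a}\le n$, and by (1),

$$
n^2\rho^2J^{-4a-d}w\lesssim1. \tag{12}
$$

*Separated random phases.* Let $I$ consist of the pairs $i=(k,l)$ with $k\in\mathbb Z$, $|k|\le M/2$ and $l\in\{0,\dots,J\}^{d-1}$. Call two distinct indices neighbours if their sup distance is at most $m+2$. Colour the indices by their residues modulo $m+3$, so that neighbours have different colours. Put $\eta_1=(2m+5)^{-d}/4$.

Go through the colours in a fixed order. Using independent seeds, draw $U_i$ uniformly from those points of $\mathbb R/\mathbb Z$ that are farther than $\eta_1$ from the phases already assigned to its neighbours. This set has measure at least $1/2$.

The joint law of the phases is invariant under a common rotation, so each $U_i$ is uniform. There are boundedly many colours, so $U_i$ depends only on the seeds within a bounded distance of $i$.

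*The random field.* Let $\Omega_j$ be the $j$-fold convolution of $\mathbf 1_{[0,1)}$, and put $\Omega=\Omega_{m+1}$. The Fourier transform of $\Omega$ has zeros of order $m+1$ at the non-zero multiples of $2\pi$. By Poisson summation,

$$
\sum_{u\in U+\mathbb Z}\Omega(u-k)P(u)=\int\Omega(u-k)P(u)\,du \tag{13}
$$

for every $U$ and every polynomial $P$ of degree at most $m$.

Let $\psi$ be smooth and supported in $(0,\eta_1)$, with $\int\psi^2=1$ and vanishing moments of orders $0,\dots,m$. Let $b\ge0$ be smooth and supported in $[-1/2,1/2]$, with $b^{(\nu)}=1$ on $[-1/4,1/4]$. With independent random signs $\sigma_i$, define

$$
Z_i=\sigma_iA\sqrt{b(k/M)}\;\chi(y-l)\sum_{u\in U_i+\mathbb Z}\sqrt{\Omega(u-k)}\,\psi(x-u),\qquad Z=\sum_{i\in I}Z_i .
$$

The function $Z_i$ is supported in the box $k\le x\le k+m+2$, $|y-l|_\infty\le1$. The boxes of distinct non-neighbours are disjoint, and neighbours have separated phases. Thus all the bumps have disjoint supports, and $Z^2=\sum_iZ_i^2$.

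As a function of $t$, $Z$ has Hölder-$s$ norm $O(AJ^s)=O(1)$. Since each $U_i$ is uniform,

$$
\mathbb EZ^2=A^2G(x/M),\qquad G(u)=\sum_kb(k/M)\,(\Omega*\psi^2)(Mu-k).
$$

We have $\Omega_{j+1}'=\Omega_j-\Omega_j(\cdot-1)$, and the integer translates of $\Omega_j*\psi^2$ sum to one. Summation by parts therefore shows that, for $j\le m$, $G^{(j)}(u)$ is an average of values of $b^{(j)}$ within $O(1/M)$ of $u$. For large $M_0$, it follows that $G$ is supported in $(-1,1)$, has bounded derivatives up to order $m$, and satisfies $G^{(\nu)}(0)=1$.

*The hypotheses.* Compare

$$
\beta_2=v+B,\qquad g(u)=(u-v)^2+A^2G((u-v)/h)
$$

with

$$
\beta_2=v+B+Z,\qquad g(u)=(u-v)^2 .
$$

Both are admissible, and the values of $g^{(\nu)}(v)$ differ by $c\rho h^{-\nu}$. Take the first hypothesis as the reference in Lemma A.1. By (11), it has $\beta_1=B^2+\mathbb EZ^2$. The second perturbs $(\beta_1,\beta_2)$ by

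$$
\sum_{i\in I}\big(2BZ_i+Z_i^2-\mathbb EZ_i^2,\ Z_i\big).
$$

Each summand is centred, bounded by $CA$, and supported in its box. Its moments in $x$ of orders below $m$ vanish. For $Z_i$ and $BZ_i$ this follows from the choice of $\psi$, because $B$ is linear on the box. For $Z_i^2-\mathbb EZ_i^2$ it follows from (13), applied to $P(u)=\int x^j\psi^2(x-u)\,dx$.

The $m$-fold antiderivative of each summand in $x$ is therefore also centred, bounded by $CA$, and supported in the box. So $S=\sum_iS_i$, with $\mathbb ES_i=0$ and $\|S_i\|\lesssim\kappa A$.

*Indistinguishability.* Let $S'$ be an independent copy of $S$. The chi-square divergence from pure noise equals $\mathbb E\exp\langle S,S'\rangle-1$.

Given $S'$, the variables $\langle S_i,S'\rangle$ are centred and are $O(\kappa^2A^2)$. They split into boundedly many classes, each consisting of independent variables. Hölder's inequality across the classes and Hoeffding's lemma give

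$$
\log\mathbb E\exp\langle S,S'\rangle\lesssim|I|\kappa^4A^4\lesssim c^2n^2\rho^2J^{-4a-d}w\lesssim c^2,
$$

by (12). For small $c$, Lemma A.1 gives the second bound.

**Part 3: the exponent $\theta_3$.** If $d=1$, then $r>1$ and $p\le rs$ give $\theta_3>\theta_1$. So assume $d\ge2$. Take

$$
\Lambda=J=\lceil n^{1/(2s+2a+d)}\rceil,\quad w=1/J,\quad H=A=cJ^{-s},\quad D=(\log n)^3,\quad h=A/D,\quad\rho=h^r .
$$

As in Lepski, Nemirovski and Spokoiny (1999), we use randomness at the noise level to conceal a feature of limited smoothness.

*The hypotheses.* Call a function Gevrey if its $j$-th derivative is bounded by $C^{j+1}(j!)^2$ for all $j$. This class contains compactly supported cut-off functions, and it is closed under products and differentiation. Let $b$ be Gevrey, supported in $[-1/4,1/4]$, and equal to one near zero. Put

$$
\Phi(x)=D^{-m}b(x)\cos\{Dx-(m+\nu)\pi/2\},\qquad g_\pm(u)=\pm\rho\,\Phi^{(m)}((u-v)/A).
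$$

The functions $g_\pm$ have bounded Hölder-$r$ norm, and $g_\pm^{(\nu)}(v)=\pm\rho h^{-\nu}$.

Let $\psi$ now be smooth, compactly supported, and equal to $x^m/m!$ on $[-1,1]$. Let $\xi_l$, $l\in\{0,\dots,J\}^{d-1}$, be independent with a fixed Gevrey density supported in $|\xi|\le1/(2\|\psi^{(m)}\|_\infty)$. Under both hypotheses, set

$$
\zeta(y)=\sum_l\xi_l\,\chi^2(y-l),\qquad \beta_2=v+B-A\psi^{(m)}(x)\zeta(y).
$$

This slope satisfies (S1). For $|x|\le1$, we have $(\beta_2-v)/A=x-\zeta(y)$. For $|x|>1$, both sides have modulus at least $1/2$, where $\Phi$ vanishes. Hence $\beta_1=\pm\rho\,\Phi^{(m)}(x-\zeta(y))$ everywhere.

With reference pair $(0,v+B)$, the functions in Lemma A.1 are

$$
F_1=\pm\rho\,\Phi(x-\zeta(y)),\qquad F_2=-A\psi(x)\zeta(y).
$$

The signal from $F_2$ is linear in $\xi$ and has norm at most $C\kappa A|\xi|\le|\xi|$. By the contraction argument in Lemma A.1, we may replace its observation by the more informative $N(\xi,I)$.

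Split $[0,J]^{d-1}$ into unit cells, of which there are at most $n$. Over cell $k$, the signal from $F_1$ is $\pm f_k(\xi)$. It depends only on the $\xi_l$ at the vertices of that cell. Moreover $\|f_k\|\lesssim\kappa\rho\lesssim A^{r-1}$. Since $r>1$, we have $\|f_k\|\le\varepsilon^2$, where $\varepsilon=n^{-c_3}$ for some $c_3>0$.

Let $\mathbb P^\pm$ be the two resulting mixture laws. It suffices to show that $\|\mathbb P^+-\mathbb P^-\|_{\rm var}\to0$, where $\|\cdot\|_{\rm var}$ is the variation norm of a signed measure.

*Reduction to small clusters.* We use a signed version of the erasure comparison in information percolation (Polyanskiy and Wu, 2020). Let $P_f$ be the law of $f$ plus white noise, and write

$$
P_f=(1-\varepsilon)P_0+\varepsilon Q_f,\qquad Q_f=P_0+(P_f-P_0)/\varepsilon .
$$

If $\|f\|\le\varepsilon^2$, then $R=dP_f/dP_0-1$ satisfies $\mathbb E_0|R|^q\le C_q\varepsilon^{2q}$ for each $q\ge1$. Hence

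$$
\|Q_f\|_{\rm var}=1+2\mathbb E_0(1+R/\varepsilon)_-\le1+2C_q\varepsilon^q .
$$

For a large fixed $q$, the $n$-th power of this bound is at most $2$.

Select each cell independently with probability $\varepsilon$. Then $\mathbb P^\pm$ is the average, over selections, of the mixture that uses $Q_{\pm f_k}$ on selected cells and $P_0$ on the others. Each such mixture has variation norm at most $2$.

Call two cells adjacent if they share a vertex. The probability that some connected component of selected cells has more than $m_0$ cells is at most $n(C\varepsilon)^{m_0}$. This tends to zero for a large fixed $m_0$.

Different components involve disjoint sets of the $\xi_l$. For a fixed selection, the mixture thus factorizes over the components, apart from a probability measure common to both signs. Telescope over the components, and expand each $Q_f$ in terms of $P_f$ and $P_0$. This gives

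$$
\|\mathbb P^+-\mathbb P^-\|_{\rm var}\le o(1)+2n(2/\varepsilon)^{m_0}\max_{|V|\le m_0}\Delta_V, \tag{14}
$$

where

$$
\Delta_V=\big\|\mathbb E_\xi\big[N(\xi,I)\otimes(P_{f_V(\xi)}-P_{-f_V(\xi)})\big]\big\|_{\rm var}.
$$

Here $V$ is a set of cells, $f_V=(f_k)_{k\in V}$, and $\xi$ is restricted to the boundedly many vertices of $V$.

*A small cluster does not reveal the sign.* Let $\xi'$ be an independent copy of $\xi$. Bounding the $L_1$ norm by the $L_2$ norm under pure noise gives

$$
\Delta_V^2\le4\,\mathbb E\big[e^{\xi\cdot\xi'}\sinh\langle f_V(\xi),f_V(\xi')\rangle\big].
$$

Expand $\sinh$, and fix $q_0$. The powers above $q_0$ contribute $O(\varepsilon^{4q_0})$, where constants may now depend on $q_0$.

Consider an odd power $q\le q_0$. Write it as an integral over $q$ points $(x_i,y_i)$ in a set of bounded volume, and fix these points and $\xi'$. Each of the $q$ factors depending on $\xi$ is a combination, with bounded coefficients, of the functions $b^{(j)}(\cdot)e^{\pm\mathrm iD\,\cdot}$, $j\le m$, evaluated at $x_i-\zeta(y_i)$.

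Integrate first along the lines $\xi=\xi^0+u(1,\dots,1)$. Along such a line, every $\zeta(y_i)$ increases by $u$. We obtain boundedly many integrals of the form

$$
\int e^{\mathrm ijDu}\,\Psi(u)\,du .
$$

Here $j$ is a sum of $q$ signs, so it is odd and in particular non-zero. The function $\Psi$ is a product of translated derivatives of $b$, translated prior densities and an exponential. It has bounded support and is Gevrey, with uniform constants.

Integrating by parts $N_1$ times bounds each integral by $C(CN_1^2/D)^{N_1}$. Taking $N_1$ to be a small multiple of $\sqrt D$ gives the bound $C\exp\{-c'(\log n)^{3/2}\}$.

Since $q_0$ is arbitrary, $\max_V\Delta_V$ decays faster than every power of $n$. So (14) tends to zero. Lemma A.1 applies with $\Delta=2\rho^{1-\nu/r}$, and $\rho\asymp n^{-\theta_3}(\log n)^{-3r}$. ∎

### Proof of Corollary 4.6

The general claims follow from Theorems 4.4 and 4.5. Let $d=1$, so that $\theta_3>\theta_1$. If $p\le2s$, then $1/\theta_2=1+(2a+1)/(2s)<1/\theta_1$. If $p>2s$, then

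$$
\frac1{\theta_2}-\frac1{\theta_1}=(4a+1)\Big(\frac1{4s}-\frac1{2p}\Big)-1 .
$$

This gives the stated threshold.

For $T$, the upper bound is attained by $\sup_{|v|\le1}|\widehat g_2(v)|$. For the lower bound, use Parts 1 and 2 with $\nu=2$. In each part, one hypothesis has $g''$ equal to a non-negative constant. Under the other, $g''(v)$ exceeds that constant by $c\rho h^{-2}$. The values of $T$ therefore differ by at least this amount, and Lemma A.1 applies. ∎
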